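# Short Proofs for Augmented Lagrangian and Exact Penalty Methods for Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanzow and Steck [12] analysed an augmented Lagrangian method and an exact penalty method for quasi-variational inequalities (QVIs). We give short, self-contained proofs of their feasibility, optimality and exactness theorems under the original assumptions. The exactness theorem asserts finite termination at a KKT point if LICQ holds, the iterates are bounded, and all stationary points of the constraint violation are feasible. We obtain it by evaluating one triangle inequality at two vectors, without normal equations or any continuity of the multiplier function. The theorems on limit points of the augmented Lagrangian method, which assume CPLD or EMFCQ, follow from the same compactness lemma and Carathéodory's reduction.

## 1 Introduction

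Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and let $c:\mathbb R^{2n}\to\mathbb R^r$ be continuously differentiable. The associated quasi-variational inequality asks for a vector $x$ with

$$x\in K(x):=\{y\mid c(y,x)\le 0\}\quad\text{and}\quad F(x)^T(y-x)\ge 0\quad\forall y\in K(x). \tag{1}$$

No convexity or monotonicity will be assumed.

Augmented Lagrangian methods for (1) were developed by Pang and Fukushima [13] and by Kanzow [10]. The subsequent analysis of Kanzow and Steck [12] has three principal results. Their Theorems 4.1 and 4.2 describe the feasibility and optimality of limit points. Their Theorem 6.5 gives conditions under which a variant with least-squares multipliers stops after finitely many steps. This variant builds on the multiplier estimate of Glad and Polak [9], the penalty function of Di Pillo and Grippo [7], and its extension to variational inequalities by de André and Silva [6]; see also [2]. We reprove all three results at full strength, without using any statement of [12].

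The main simplification concerns exactness. The proof in [12] starts from an explicit formula for the multiplier function and from its continuity. It then repeats the feasibility analysis of the augmented Lagrangian method. Finally, it transforms the normal equations into a homogeneous linear system for a complementarity residual, and shows that the matrix of this system is eventually nonsingular. As far as we know, the earlier exactness proofs also pass through the normal equations. We use only that the multiplier estimate has no larger residual than two competitors. Comparison with zero gives the feasibility statement, and comparison with the updated multiplier gives exactness.

The comparison itself is the familiar quasi-optimality estimate for least-squares problems. The closest use of our last step, in which a norm is bounded by a small multiple of itself, appears to be [8, Thm. 6]. There, for a different penalty function, the bound is derived from the normal equations.

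For the augmented Lagrangian method the gain is more modest, and the ingredients are known from [1, 4, 11, 14]. We keep Carathéodory's reduction, but a direct estimate replaces both the selection of a fixed index set and the contradiction argument with normalized multipliers. The same estimate settles the EMFCQ case by the classical route of bounded multipliers, cf. [10, 13]. In [12], that case passes through Theorems 2.3, 4.1 and 5.1. Analyses based on cone continuity [3], or on related conditions for quasi-equilibrium problems [5], take a closedness property like that in Lemma 2.4 below as their hypothesis. They therefore still need such a lemma to recover the CPLD statements.

Section 2 collects the definitions and the only two lemmas we need. The augmented Lagrangian method is stated in Section 3 and analysed in Section 4. Section 5 proves exactness and depends only on the first of the two lemmas. Section 6 contains some closing comments.

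*Notation:* The operations $v_+=\max\{0,v\}$ and $\min$ act componentwise. Norms without a subscript are Euclidean, or the induced matrix norm. Since constraints are evaluated only on the diagonal, we abbreviate

$$c(x):=c(x,x),\qquad \nabla_y c(x):=\nabla_y c(y,x)\big|_{y=x}\in\mathbb R^{n\times r}.$$

The columns of this matrix are the partial gradients $\nabla_y c_i(x)$. A cone is a set invariant under multiplication by nonnegative scalars, and it need not be convex.

## 2 Preliminaries

We begin with the terminology of [12]. A point $x$ is *feasible* if $c(x)\le0$.

**Definition 2.1.** *A pair $(x,w)$ is a KKT point of (1) if*

$$F(x)+\nabla_y c(x)w=0\quad\text{and}\quad\min\{-c(x),w\}=0.$$

*In this case, $x$ alone is also called a KKT point.*

For a given point $\bar x$, consider the closed cone

$$W_c=\{w\in\mathbb R^r\mid w\ge0,\ \ w_i=0\text{ whenever }c_i(\bar x)<0\}.$$

Then $\bar x$ is a KKT point if and only if

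$$c(\bar x)\le0\quad\text{and}\quad -F(\bar x)\in\nabla_y c(\bar x)\,W_c. \tag{2}$$

A family of vectors is *positively dependent* if some nontrivial nonnegative combination of them vanishes, and *positively independent* otherwise.

**Definition 2.2.** *At a point $\bar x$, feasible or not, the function $c$ satisfies*

(a) *LICQ if the vectors $\nabla_y c_i(\bar x)$ with $c_i(\bar x)=0$ are linearly independent;*

(b) *EMFCQ if the vectors $\nabla_y c_i(\bar x)$ with $c_i(\bar x)\ge0$ are positively independent;*

(c) *CPLD if, for each $I\subset\{i\mid c_i(\bar x)=0\}$, positive dependence of $(\nabla_y c_i(\bar x))_{i\in I}$ implies linear dependence of $(\nabla_y c_i(x))_{i\in I}$ for all $x$ near $\bar x$.*

Each of these conditions will be used through the following standard fact, with a suitable matrix and cone.

**Lemma 2.3.** *Let $A_k\to A$ be matrices, and let $W$ be a closed cone such that $Aw\ne0$ for all $w\in W\setminus\{0\}$. Then there is a $\sigma>0$ such that, for all large $k$,*

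$$\sigma\|w\|\le\|A_kw\|\quad\forall w\in W.$$

*In particular, if $w^k\in W$ and $A_kw^k\to v$, then $(w^k)$ is bounded and $v\in AW$.*

*Proof.* The unit vectors in $W$ form a compact set, so $\|Aw\|\ge2\sigma\|w\|$ on $W$ for some $\sigma>0$. The estimate holds as soon as $\|A_k-A\|\le\sigma$. It implies that $(w^k)$ is bounded, and any limit point $w\in W$ satisfies $Aw=v$. □

The next result is the known implication from CPLD to cone continuity, cf. [3, 14].

**Lemma 2.4.** *Let $c(\bar x)\le0$ and let $c$ satisfy CPLD at $\bar x$. If $x^k\to\bar x$, $w^k\in W_c$ and $\nabla_y c(x^k)w^k\to v$, then $v\in\nabla_y c(\bar x)\,W_c$.*

*Proof.* Put $A_k=\nabla_y c(x^k)$ and $A=\nabla_y c(\bar x)$. Let $W$ consist of those $w\in W_c$ whose support indexes positively independent columns of $A$. This is a finite union of faces of the nonnegative orthant, hence a closed cone, and $Aw\neq0$ on $W\setminus\{0\}$.

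Following Carathéodory, replace $w^k$ by a vector of smallest support among the elements of $W_c$ with the same image under $A_k$. The columns of $A_k$ indexed by this support are linearly independent. Otherwise $A_k$ would have a kernel vector supported there with a negative entry, and we could move $w^k$ along it until the first positive entry became zero. Since there are only finitely many supports, CPLD now gives $w^k\in W$ for all large $k$. Lemma 2.3 yields $v\in AW\subset AW_c$. □

## 3 The Augmented Lagrangian Method

Split the constraints as $c=(g,h)$, where the $m$ components of $g$ are penalized and the $p\ge0$ components of $h$ are kept in the subproblems. For $\rho>0$ and $u\in\mathbb R^m$, set

$$L_\rho(x,u)=F(x)+\nabla_y g(x)\,(u+\rho g(x))_+ .$$

The method of [10, 12] reads as follows.

**Algorithm 3.1.** *(Augmented Lagrangian method)*

(S.0) Choose $(x^0,\lambda^0,\mu^0)\in\mathbb R^{n+m+p}$, $\rho_0>0$, $u^{\max}\ge0$, $\gamma>1$ and $\tau\in(0,1)$. Put $k=0$.

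(S.1) Stop if $(x^k,\lambda^k,\mu^k)$ is a KKT point of (1).

(S.2) Pick $u^k\in[0,u^{\max}]^m$. Find an approximate KKT point $(x^{k+1},\mu^{k+1})$ of the QVI with operator $L_{\rho_k}(\cdot,u^k)$ and constraint function $h$.

(S.3) Put $\lambda^{k+1}=(u^k+\rho_kg(x^{k+1}))_+$. Keep $\rho_{k+1}=\rho_k$ if

$$\|\min\{-g(x^{k+1}),\lambda^{k+1}\}\|\le\tau\|\min\{-g(x^k),\lambda^k\}\|, \tag{3}$$

and put $\rho_{k+1}=\gamma\rho_k$ otherwise.

(S.4) Increase $k$ by one and return to (S.1).

The accuracy required in (S.2) is that of [12, Assumption 3.2]. In particular, $\mu^{k+1}$ may have negative entries.

**Assumption 3.2.** *As $k\to\infty$,*

$$L_{\rho_k}(x^{k+1},u^k)+\nabla_y h(x^{k+1})\mu^{k+1}\to0\quad\text{and}\quad\min\{-h(x^{k+1}),\mu^{k+1}\}\to0.$$

## 4 Convergence Analysis

The *Feasibility QVI* of [12] is the QVI with constraint function $h$ and operator

$$\nabla_y\|g_+(y,x)\|^2\big|_{y=x}=2\nabla_y g(x)\,g_+(x).$$

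Part (a) of the following theorem is [12, Thm. 4.1], and parts (b) and (c) together are [12, Thm. 4.2].

**Theorem 4.1.** *Let Algorithm 3.1 generate an infinite sequence satisfying Assumption 3.2, and let $\bar x$ be a limit point of $(x^k)$.*

(a) *If $h$ satisfies CPLD at $\bar x$, then $\bar x$ is a KKT point of the Feasibility QVI.*

(b) *If $\bar x$ is feasible and $(g,h)$ satisfies CPLD at $\bar x$, then $\bar x$ is a KKT point of (1).*

(c) *If $(g,h)$ satisfies EMFCQ at $\bar x$, then $\bar x$ is a KKT point of (1).*

*Proof.* All limits are taken along a subsequence with $x^{k+1}\to\bar x$. The second relation in Assumption 3.2 shows that $h(\bar x)\le0$, that the negative part of $\mu^{k+1}$ tends to zero, and that $\mu_j^{k+1}\to0$ whenever $h_j(\bar x)<0$. Thus $\operatorname{dist}(\mu^{k+1},W_h)\to0$.

If $(\rho_k)$ is bounded, then (3) holds in all but finitely many iterations, so $\min\{-g(x^{k+1}),\lambda^{k+1}\}\to0$. As for $h$, we get $g(\bar x)\le0$ and $\operatorname{dist}(\lambda^{k+1},W_g)\to0$. Otherwise $\rho_k\to\infty$. The formula $\lambda^{k+1}/\rho_k=(u^k/\rho_k+g(x^{k+1}))_+$ then shows that $\lambda^{k+1}\in W_g$ eventually and that $\lambda^{k+1}/\rho_k\to g_+(\bar x)$.

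Let $(\alpha^k,\beta^k)$ be the projection of $(\lambda^{k+1},\mu^{k+1})$ onto $W_c=W_g\times W_h$. In both cases the projection changes the multipliers by a null sequence, so Assumption 3.2 gives

$$\nabla_y g(x^{k+1})\alpha^k+\nabla_y h(x^{k+1})\beta^k\to-F(\bar x). \tag{4}$$

We have also shown that

$$\bar x\text{ infeasible}\quad\Longrightarrow\quad\rho_k\to\infty\ \text{ and }\ \alpha^k/\rho_k\to g_+(\bar x)\ne0. \tag{5}$$

(a) If $\bar x$ is feasible, take the multiplier zero. Otherwise, (4) and (5) give $\nabla_y h(x^{k+1})(2\beta^k/\rho_k)\to-2\nabla_y g(\bar x)g_+(\bar x)$, and Lemma 2.4 for $h$ proves the claim.

(b) Lemma 2.4, applied to (4), gives (2).

(c) EMFCQ says that $\nabla_y c(\bar x)w\ne0$ on $W_c\setminus\{0\}$. By (4) and Lemma 2.3, we have $-F(\bar x)\in\nabla_y c(\bar x)W_c$, and $(\alpha^k)$ is bounded. By (5), $\bar x$ is then feasible, so (2) holds. □

## 5 The Exact Penalty Method

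We now penalize all constraints, so that $c=g$. Define $G(x)=\operatorname{diag}(g_1(x),\dots,g_m(x))$ and

$$B(x)=\begin{pmatrix}\nabla_y g(x)\\ G(x)\end{pmatrix},\qquad R_x(w)=\begin{pmatrix}F(x)\\0\end{pmatrix}+B(x)w.$$

The equation $G(x)w=0$ says that $w_i=0$ whenever $g_i(x)\ne0$. Hence LICQ at $x$ means precisely that $B(x)$ is injective. As in [12, Sec. 6], we assume LICQ at every point and let $\lambda(x)$ be the unique minimizer of $\|R_x(w)\|$ over $w\in\mathbb R^m$.

**Algorithm 5.1.** *(Exact penalty method)*

(S.0) Choose $x^0\in\mathbb R^n$, $\rho_0>0$ and $\gamma>1$. Put $k=0$.

(S.1) Stop if $(x^k,\lambda(x^k))$ is a KKT point of (1).

(S.2) Find $x^{k+1}$ with $L_{\rho_k}(x^{k+1},\lambda(x^{k+1}))=0$.

(S.3) Put $\rho_{k+1}=\gamma\rho_k$, increase $k$ by one and return to (S.1).

As in [12], it is understood that (S.2) can be carried out in each iteration. The following statement contains Theorems 6.3 and 6.5 of that paper.

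**Theorem 5.2.** *Let $g$ satisfy LICQ at every point. If Algorithm 5.1 generates an infinite sequence, then each of its limit points $\bar x$ is infeasible and satisfies*

$$\nabla_y g(\bar x)\,g_+(\bar x)=0. \tag{6}$$

*Consequently, if the iterates remain bounded and all solutions of (6) are feasible, then the algorithm stops at a KKT point of (1) after finitely many steps.*

*Proof.* We work along a subsequence with $x^{k+1}\to\bar x$ and drop the index, writing

$$x=x^{k+1},\qquad\rho=\rho_k,\qquad\lambda=\lambda(x),\qquad\nu=(\lambda+\rho g(x))_+ .$$

Then $\rho\to\infty$, and (S.2) reads

$$F(x)+\nabla_y g(x)\,\nu=0. \tag{7}$$

Apply Lemma 2.3 to $B(x)\to B(\bar x)$ with $W=\mathbb R^m$. Together with the triangle inequality and the minimality of $\lambda$, it gives a $\sigma>0$ such that, for all large $k$,

$$\sigma\|w-\lambda\|\le\|R_x(w)-R_x(\lambda)\|\le2\|R_x(w)\|\quad\forall w\in\mathbb R^m. \tag{8}$$

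*Take $w=0$.* Then $\sigma\|\lambda\|\le2\|F(x)\|$, so $\lambda$ stays bounded and $\nu/\rho\to g_+(\bar x)$. Dividing (7) by $\rho$ proves (6).

*Take $w=\nu$.* By (7), $\|R_x(\nu)\|=\|G(x)\nu\|$. For each $i$, either $\nu_i=0$ or $g_i(x)=(\nu_i-\lambda_i)/\rho$. Therefore

$$\sigma\|\nu-\lambda\|\le2\|G(x)\nu\|\le2\,\|\nu/\rho\|_\infty\,\|\nu-\lambda\|. \tag{9}$$

If $\bar x$ were feasible, then $\nu/\rho\to0$, and (9) would force $\nu=\lambda$ for large $k$. Since $\lambda-\nu=\min\{-\rho g(x),\lambda\}$, this means $\min\{-g(x),\lambda\}=0$. By (7), $(x,\lambda)$ would be a KKT point, and the algorithm would have stopped. Hence $\bar x$ is infeasible.

The last assertion follows because a bounded infinite sequence has a limit point. □

This proof uses LICQ only at $\bar x$, and it compares $\lambda(x)$ only with the nonnegative vectors $0$ and $\nu$. It therefore gives slightly more.

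**Corollary 5.3.** *Drop the global LICQ assumption, and let $\lambda:\mathbb R^n\to\mathbb R^m$ be any function such that, for some constant $\kappa\geq 1$,*

$$\|R_x(\lambda(x))\|\le\kappa\|R_x(w)\|\quad\forall x\in\mathbb R^n,\ w\ge0.$$

*If Algorithm 5.1 with this function generates an infinite sequence, then every limit point at which LICQ holds is infeasible and satisfies (6).*

*Proof.* Use the preceding proof, with $w\ge0$ in (8) and with the factor $2$ replaced by $1+\kappa$ throughout. □

The corollary covers nonnegative least-squares estimates, estimates obtained by minimizing $R_x$ in another fixed norm, and minimization up to a fixed factor. The function $\lambda$ may be discontinuous.

## 6 Final Remarks

The three constraint qualifications enter through one estimate, Lemma 2.3. For LICQ, it is applied to $B(\bar x)$ on the whole space. For EMFCQ, it is applied to $\nabla_y c(\bar x)$ on $W_c$. For CPLD, it is applied to the same matrix on the positively independent faces of $W_c$.

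Only the last case needs Carathéodory's reduction. Some step of this kind is to be expected there, because Lemma 2.4 with $c(y,x)=A^Ty$ and $x^k=\bar x=0$ already states that finitely generated cones are closed.

The normal equations are not needed for exactness. The least-squares form of $\lambda(x)$ remains useful for computing the multiplier and for the smoothness of the subproblems, but finite termination depends on it only through (8).
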